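# Sharp consistency thresholds for BDeu scores under determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDeu score rewards a parent set whenever the data rule out a value of the child. We determine when this reward leads to the wrong Bayesian network in the large-sample limit. Consider first faithful distributions, with zeros allowed, in which variables have at most $r$ values and no independence holds vacuously. BDeu is guaranteed to find the true Markov equivalence class exactly when the equivalent sample size $\alpha$ is at most $r^2/(2(r-1)^2)$. Without faithfulness, suppose that the non-zero parameters are generic and that at most $m$ tables are neither strictly positive nor deterministic. Then the true model on the support of the distribution is guaranteed to be found exactly when $2\alpha m\le 1$, and the same holds for BDe scores in general. Among BIC-type penalties charged row by row, only multiples of the effective number of parameters are always consistent in this second sense. A prior on $\alpha$ with bounded support makes BDeu always consistent if and only if that support reaches down to zero.

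## 1 Dirichlet local scores and empty cells

Let variable $i\in\{1,\dots,p\}$ have $r_i\ge2$ values, and let the data be $N$ independent complete observations from a distribution $P$. In a DAG $H$, each variable has a *table*. It has one *row* $j$ for each of the $q_i$ instantiations of the parents, and each row has one *cell* $(j,k)$ for each value $k$ of the variable. Write $n_{ijk}$ for the count in a cell, $\alpha_{ijk}>0$ for its Dirichlet parameter, and $n_{ij},\alpha_{ij}$ for the row sums. The Bayesian Dirichlet score [2, 7] is $z(H)=\sum_i z_i(H)$, where

$$z_i(H)=\sum_{j=1}^{q_i}\left(\log\frac{\Gamma(\alpha_{ij})}{\Gamma(n_{ij}+\alpha_{ij})}+\sum_{k=1}^{r_i}\log\frac{\Gamma(n_{ijk}+\alpha_{ijk})}{\Gamma(\alpha_{ijk})}\right).\tag{1}$$

A *BDe score* is specified by an equivalent sample size $\alpha>0$ and a strictly positive joint distribution $u$. It takes $\alpha_{ijk}$ to be $\alpha$ times the $u$-probability of the cell. Uniform $u$ gives the *BDeu score*, with $\alpha_{ijk}=\alpha/(q_ir_i)$.

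We allow $P$ to have zeros, and write $S$ for its support. An instantiation, row or cell *occurs* if it has positive probability under $P$. Let $q_i^{(+)}$ and $s_i^{(+)}$ be the numbers of rows and cells of table $i$ that occur. A *gap* is a cell that does not occur, in a row that does. Put

$$d(H)=\sum_i\bigl(s_i^{(+)}-q_i^{(+)}\bigr),\qquad \gamma(H)=\sum_i\ \sum_{\text{gaps }(j,k)}\alpha_{ijk}.\tag{2}$$

The quantity $d(H)$ is the effective number of parameters [14], and $\gamma(H)$ is the prior weight placed on gaps. We call $H$ an *I-map* of $P$ if $P$ factorises according to $H$.

## 2 Consequences of determinism for structure learning

Upper bounds on local scores [3, 4] help to find a Bayesian network (BN) of maximal score. The statistical reason for wanting that network is consistency. If $P$ is strictly positive and *faithful* to $G$, meaning that its conditional independences are exactly the d-separations of $G$, then the optimum is eventually Markov equivalent to $G$ [1, 6]. The proof replaces BDeu by BIC, a step that is invalid when $P$ has zeros.

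Cussens [4] isolated two ways in which zeros enter his bound on $z_i$. Parents are penalised in proportion to $s_i^{(+)}-q_i^{(+)}$, and they are rewarded for each empty cell in a non-empty row. This paper determines when the reward can outweigh the penalty.

Several related effects are known. Steck and Jaakkola [14] showed that the effective number of parameters controls BDeu on fixed data as $\alpha\to0$; see also [9, 12]. Kayaalp and Cooper [8] and Suzuki [15] showed that BDeu can prefer additional parents for a child that is already determined. Ueno [16] studied the asymptotic role of $\alpha$. Li et al. [10] showed that exact score-based search copes with functional relations under a sparsity assumption. We are not aware of an earlier characterisation of the values of $\alpha$ for which BDeu is consistent in the presence of zeros.

Say that a score *selects* a class of DAGs if, with probability one, for all large $N$ every highest-scoring DAG is in the class. It *rejects* the class if, with probability one, for all large $N$ no highest-scoring DAG is in it.

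An independence $X\perp Y\mid W$ between two variables is *vacuous* if, given any occurring instantiation of $W$, at least one of $X,Y$ is constant. No independence is vacuous if, for example, $S$ has a point at which each variable can be changed on its own without leaving $S$.

**Theorem 1** *Let $r\ge2$ and $\alpha_r=r^2/(2(r-1)^2)$.*

1. *Let $P$ be faithful to $G$, with no vacuous independence and at most $r$ values per variable. If $\alpha\le\alpha_r$, then BDeu selects the Markov equivalence class of $G$.*
2. *If $\alpha>\alpha_r$, there are such $P$ and $G$, with every value of every variable occurring, for which BDeu rejects that class.*
3. *If vacuous independences are allowed, there is a faithful distribution on three variables for which BDeu rejects the true class for every $\alpha>0$.*

We have $\alpha_2=2$, $\alpha_3=9/8$, $\alpha_4=8/9$ and $\alpha_r\downarrow1/2$. So the common choice $\alpha=1$ carries this guarantee for variables with up to three values, and loses it at four.

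Determinism often destroys faithfulness, and then a different target is needed. A *zero pattern* is a DAG $G$ together with a choice of the non-zero cells in each row of its tables. It fixes the support $S$. For any DAG $H$, let $M(H)$ be the set of distributions with support exactly $S$ that factorise according to $H$. Call $H$ *equivalent* to $G$ if $M(H)=M(G)$.

This is the notion of statistical equivalence used for staged trees [5]. When there are no zeros it is Markov equivalence. In general, equivalent DAGs generate exactly the same distributions with support $S$, although one may have more arcs than the other.

Looking only at the rows that occur, call a table *positive* if it has no zero, *deterministic* if each row has one non-zero cell, and *mixed* otherwise.

**Theorem 2** *Let $m\ge0$ be an integer and let $\alpha>0$.*

1. *Suppose $2\alpha m\le1$. Take any zero pattern with at most $m$ mixed tables and any BDe score with equivalent sample size $\alpha$. For almost all values of the non-zero table entries, the score selects the DAGs equivalent to $G$.*
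2. *Suppose $2\alpha m>1$. There is a set of $m+8$ variables on which every BDe score with equivalent sample size $\alpha$ fails as follows. For some zero pattern with $m$ mixed tables, and all values of its non-zero entries, the score rejects the DAGs equivalent to $G$.*

Taking $m=0$ shows that any number of logical gates among generic positive tables is harmless, whatever $\alpha$ is. On the other hand, the threshold for all networks on $p\ge9$ variables lies between $1/(2p)$ and $1/(2(p-8))$. Heckerman, Geiger and Chickering [7] derived BDe from likelihood equivalence and their other axioms. Within that family, no fixed $\alpha$ works for all networks, however $u$ is chosen.

Sections 3–5 prove these theorems. Section 6 considers other scores.

## 3 Pricing determinism

We begin with an elementary two-sided bound that holds for all data. For $n\ge1$ and $a>0$ let

$$F(n,a)=\log a+\log\Gamma(n)+a\log n.$$

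**Lemma 1** *With $A_i=\sum_{j,k}\alpha_{ijk}$,*

$$\Bigl|\,z_i(H)-\sum_{j,k:\,n_{ijk}>0}F(n_{ijk},\alpha_{ijk})+\sum_{j:\,n_{ij}>0}F(n_{ij},\alpha_{ij})\Bigr|\le A_i+A_i^2.$$

*Proof.* Terms of (1) with a zero count vanish. For $n\ge1$,

$$\frac{\Gamma(n+a)}{\Gamma(a)}=a\,\Gamma(n)\prod_{l=1}^{n-1}\Bigl(1+\frac al\Bigr).$$

We have $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$, and $\log n\le\sum_{l<n}1/l\le1+\log n$. So the logarithm of the product lies between $a\log n-a^2$ and $a\log n+a$. Sum over cells and rows. ∎

With probability one, for large $N$ the non-empty cells are exactly those that occur, and their counts divided by $N$ have positive limits. Stirling's formula gives

$$F(n,a)=n\log n-n+(a-\tfrac12)\log n+\log a+O(1).$$

In a row with $s$ occurring cells, the terms $n\log n-n$ sum to the maximised log-likelihood of the row. The terms $(a-\frac12)\log n$ sum to

$$-\Bigl(\frac{s-1}2+\sum_{\text{gaps in the row}}\alpha_{ijk}\Bigr)\log N+O(1).$$

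Writing $L(H)$ for the maximised log-likelihood of $H$, we obtain

$$z(H)=L(H)-\Bigl(\frac{d(H)}2+\gamma(H)\Bigr)\log N+O(1).\tag{3}$$

For a BDe score with fixed $u$, the last term is $d(H)\log\alpha+O(1)$, uniformly over any bounded range of $\alpha>0$.

More generally, say that a score *has penalty* $\lambda$ if, with probability one, it equals $L(H)-\lambda(H)\log N+o(\log N)$ for every $H$. So Dirichlet scores have penalty $\lambda=d/2+\gamma$. The next lemma is the standard argument for scores of this form.

**Lemma 2** *A score with penalty $\lambda$ selects the I-maps of $P$ that minimise $\lambda$ among I-maps.*

*Proof.* The ratio $-L(H)/N$ tends to the sum of the conditional entropies of the variables given their parents. This sum is at least the entropy of $P$, with equality exactly for I-maps. Hence other DAGs lose by order $N$.

For an I-map, $L(H)$ lies between the log-likelihood of $P$ and that of the empirical distribution $\hat P$. These differ by

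$$N\,\mathrm{KL}(\hat P\,\|\,P)\le N\sum_{x\in S}\frac{(\hat P(x)-P(x))^2}{P(x)}=O(\log\log N)$$

almost surely, by the law of the iterated logarithm. Any difference in $\lambda$ therefore decides between two I-maps. ∎

To pass from $d$ to equivalence we use a polynomial argument of the kind that Meek [11] used for faithfulness.

**Lemma 3** *Fix a zero pattern on $G$.*

1. *If $M(G)\subseteq M(H)$ then $d(H)\ge d(G)$, with equality if and only if $H$ is equivalent to $G$.*
2. *For almost all values of the non-zero entries, every I-map $H$ of $P$ satisfies $M(G)\subseteq M(H)$.*

*Proof.* If $M(H)$ is non-empty, its members are obtained by choosing, in each occurring row, a positive distribution on the occurring cells. These choices form an open convex set $\Theta_H\subseteq\mathbb R^{d(H)}$. The map $\Theta_H\to M(H)$ is a polynomial bijection. Its inverse takes conditional probabilities, and is smooth on the set of all distributions with support $S$. Such a distribution $Q$ belongs to $M(H)$ exactly when

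$$Q(x)\prod_iQ(x_{W_i})=\prod_iQ(x_{W_i},x_i)\qquad(x\in S),\tag{4}$$

where $W_i$ is the parent set of $i$ in $H$.

On $\Theta_G$ these are polynomial equations, so they hold either everywhere or on a null set. There are finitely many DAGs, which gives part 2.

For part 1, the inclusion induces a smooth map $\Theta_G\to\Theta_H$ with a smooth left inverse. Its derivative is injective, so $d(G)\le d(H)$. If the dimensions agree, its image is open. The equations (4) for $G$ hold on that image and hence on all of $\Theta_H$, so $M(H)\subseteq M(G)$. Conversely, equivalence gives the inequality in both directions. ∎

## 4 Bounding the reward

### Proof of Theorem 1, part 1

An arc $X\to Y$ is *covered* if the parents of $Y$ are $X$ and the parents of $X$. We use the following theorem of Chickering [1, Theorem 4]. If every d-separation of $H$ is a d-separation of $G$, then $G$ can be turned into $H$ by single arc additions and covered arc reversals, each of which produces a DAG. Covered reversals preserve the Markov equivalence class, and between Markov equivalent DAGs no additions are used.

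For a set $W$ of variables, let $S_W$ be its set of occurring instantiations, and put $f(W)=|S_W|/2-\alpha\,u(S_W)$. By (2), the penalty of a BDe score is

$$\lambda(H)=\sum_i\bigl(f(W_i\cup\{i\})-f(W_i)\bigr).$$

If $X\to Y$ is covered and $X$ has parents $W$, the terms for $X$ and $Y$ sum to $f(W\cup\{X,Y\})-f(W)$, both before and after reversal. So $\lambda$ is constant on Markov equivalence classes.

Now add an arc $X\to Y$ to an I-map in which $Y$ has parent set $W$, with $q$ instantiations. Since $X$ is not a descendant of $Y$, we have $X\perp Y\mid W$. Given $w\in S_W$, let $X$ and $Y$ have $c_w$ and $s_w$ possible values. By independence, all $c_ws_w$ pairs occur. Row $w$ is therefore replaced by $c_w$ occurring rows with the same non-zero cells as before. For BDeu this gives

$$\Delta d=\sum_{w\in S_W}(c_w-1)(s_w-1),\qquad
\Delta\gamma=-\frac\alpha q\sum_{w\in S_W}\Bigl(1-\frac{c_w}{r_X}\Bigr)\Bigl(1-\frac{s_w}{r_Y}\Bigr).\tag{5}$$

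The independence is not vacuous, so $c_w,s_w\ge2$ for some $w$, and $\Delta d\ge1$. Each product in the second sum is at most $(1-1/r)^2$, with strict inequality for that $w$. Hence

$$\Delta\lambda>\tfrac12-\alpha(1-1/r)^2\ge0.$$

Let $H$ be an I-map that is not Markov equivalent to $G$. Its d-separations hold in $P$, and so by faithfulness in $G$. Chickering's sequence from $G$ to $H$ consists of I-maps and contains an addition. Thus $\lambda(H)>\lambda(G)$, and Lemma 2 applies. ∎

### Proof of Theorem 2, part 1

Here an arc can lower $\gamma$ without raising $d$, so we bound the reward for the whole network at once.

Say that a joint instantiation $x$, not necessarily in $S$, *violates* a table if it falls in one of its gaps. Let $v_H(x)$ be the number of tables of $H$ that $x$ violates. For a BDe score,

$$\gamma(H)=\alpha\sum_{x\notin S}u(x)\,v_H(x).\tag{6}$$

If $H$ is an I-map then $v_H(x)\ge1$ for every $x\notin S$. Indeed, order the variables topologically for $H$ and take the first $i$ for which $x_{\le i}$ does not occur. The row $x_{W_i}$ occurs, and $P(x_i\mid x_{W_i})=P(x_i\mid x_{<i})=0$.

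Now fix a topological order of $G$. Form $G'$ by giving each variable with a deterministic table all its predecessors as parents. Then $G'$ is an I-map and $d(G')=d(G)$.

No $x$ violates a positive table. It can violate one of the enlarged deterministic tables only at the first $i$ for which $x_{\le i}$ does not occur, so it violates at most one of them. Therefore $v_{G'}(x)\le m+1$. By (6), every I-map $H$ satisfies

$$\gamma(G')-\gamma(H)\le\alpha m\,(1-u(S)).$$

If $H$ minimises $\lambda$ among I-maps, it follows that

$$d(H)-d(G)\le2\alpha m\,(1-u(S)).\tag{7}$$

Since $u(S)>0$ and $2\alpha m\le1$, the right-hand side is less than 1. The left-hand side is an integer, so $d(H)\le d(G)$. By Lemma 3, for almost all parameter values $H$ is equivalent to $G$. Lemma 2 completes the proof. ∎

Inequality (7) holds for every $\alpha$, so it also limits the number of superfluous effective parameters above the threshold.

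## 5 How sharp are the thresholds?

### Proof of Theorem 1, parts 2 and 3

Let $C=(C_1,\dots,C_n)$ consist of independent fair bits, with $n$ large. In $G$ these are the parents of both $X$ and $Y$, which take values in $\{0,\dots,r-1\}$.

- If $C$ is the zero vector, $X$ and $Y$ are independent bits, each equal to 0 with probability $t=2^{-1/3}$.
- For each $k=2,\dots,r-1$, reserve a different value of $C$ having at least three ones. There put $X=Y=k$.
- For all other values of $C$, put $X=Y=0$.

To check faithfulness it suffices to check pairs of variables that are d-connected given a set $W$. In each case, condition on all variables in $W$ being 0.

- For $C_i$ and $X$, both values of $C_i$ are possible, but $X=1$ is possible exactly when $C_i=0$. The same holds for $C_i$ and $Y$.
- For $X$ and $Y$, the set $W$ omits some $C_i$, so $\rho=P(C=0\mid W=0)<1$. The events $X=1$ and $Y=1$ each have probability $\rho(1-t)$, and their intersection has probability $\rho(1-t)^2$. They are dependent.
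- For $C_i$ and $C_j$, the set $W$ contains $X$ or $Y$. Consider the $2\times2$ matrix $2^nP(C_i=a,C_j=b,W=0)$. Its $(0,0)$ entry is an integer plus $t$ or $t^2$, and so is irrational. The other entries are positive integers, so its determinant is non-zero.

The pairwise independences are therefore $X\perp Y\mid C$ and those among the $C_i$. None is vacuous. By (5), adding $X\to Y$ gives $\Delta d=1$ and

$$\Delta\lambda\le\tfrac12-\alpha(1-2^{-n})(1-1/r)^2.$$

If $\alpha>\alpha_r$, this is negative for large $n$. Lemma 2 gives part 2.

For part 3, let $C$ be uniform on $\{0,1,2\}$ and let $X,Y$ be binary. Let $X$ be a fair bit if $C=0$, and $Y$ a fair bit if $C=1$. Each is 0 otherwise. Then $X$ and $Y$ are dependent, since they are never both 1. Each is dependent on $C$, marginally and also given that the other is 0. So $P$ is faithful to $X\leftarrow C\to Y$. By (5), adding $X\to Y$ gives $\Delta d=0$ and $\Delta\gamma=-\alpha/12$. ∎

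### Forcing the parents in equivalent DAGs

For Theorem 2 we need a network in which one extra parameter buys a reward at $m$ variables simultaneously. We must also show that no equivalent DAG can collect those rewards. The following lemma does this by passing to subsets of the support.

**Lemma 4** *If $H$ is equivalent to $G$, then a distribution with support contained in $S$ factorises according to $H$ if and only if it factorises according to $G$.*

*Proof.* Suppose that $Q$ has support in $S$ and factorises according to $G$. Its tables can be chosen to vanish on all gaps. Mixing them with the tables of $P$, with weight $\varepsilon$ on the latter, gives members of $M(G)=M(H)$ that tend to $Q$ as $\varepsilon\to0$. The distributions factorising according to $H$ are the continuous image of a compact set of tables, so they form a closed set. The converse is symmetric. ∎

We use this as follows. Suppose that on a subset of $S$ some variables range freely over two values each, and the others are constant. Then the subgraphs of $G$ and $H$ induced on the free variables admit the same positive distributions. Every DAG has a faithful positive binary distribution [11], so the two subgraphs are Markov equivalent. That is, they have the same skeleton and v-structures [17].

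The same applies if one further variable is a copy of a free one on the subset, provided some distribution with that support factorises. Whichever of the two comes later in a topological order is determined by its predecessors, and hence by its parents, so its factor is 1. We delete it and let its outgoing arcs start from the earlier copy. We call this *merging* the two.

Define two zero patterns, the *parallel* and the *serial* network, on the variables $A,B,C,D,E,R,Y_1,\dots,Y_m,Z,X$, where $m\ge1$.

- $A\in\{0,1,2\}$, $B\in\{0,1\}$ and $C\in\{0,\dots,b\}$ have no parents and positive tables. Here $b\ge1$.
- $D$ has parent $A$. It equals 1 if $A=2$, and 0 otherwise.
- $R$ has parents $D,B$, and $E$ has parent $C$. Both are binary with positive tables.
- $Y_i$ has parents $C,R$ in the parallel network. In the serial network it has parents $C,Y_{i-1}$, where $Y_0=R$. It can be 0 or 1 when $C=0$, and is 0 when $C\ne0$.
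- $Z$ is binary with a positive table. Its parents are $C,Y_1,\dots,Y_m$ in the parallel network, and $C,Y_m$ in the serial one.
- $X$ has parents $C,Z,E$. It equals a symbol $*$ when $C=0$, and the pair $(Z,E)$ otherwise.

The variables $D$, $X$ and $Y_i$ may have further values that never occur. The mixed tables are exactly those of $Y_1,\dots,Y_m$.

The variable $X$ is constant whenever the $Y_i$ are random, so it would cost them no parameters as a parent. The next lemma shows that it is not available to them.

**Lemma 5** *Let $G$ be either network, and let $H$ be equivalent to $G$. The parents of $Y_i$ in $H$ are among its parents in $G$, and the parents of $D$ in $H$ are among $A,B,C,E$. In the serial network, the parents of $Y_i$ for $i\ge3$ are exactly $C,Y_{i-1}$.*

*Proof.* Fix a topological order of $H$.

First restrict to $C=0$ and $A\in\{0,1\}$. The variables $C,D,X$ are constant and the others are free bits. In the induced subgraph of $G$ the variable $A$ is isolated. So $A$ and $R$ are not adjacent in $H$.

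Next restrict to $C=0$ and $A\in\{0,2\}$, and merge $A$ with $D$. The graph obtained from $G$ has the v-structure $D\to R\leftarrow B$. Working downwards from $R$, every other arc is compelled, because reversing it would create a new v-structure. This graph is thus alone in its Markov equivalence class, and the graph obtained from $H$ equals it.

It follows that $A$ or $D$ is a parent of $R$ in $H$, and by the first restriction it is $D$. It also follows that $R$ precedes every $Y_i$, and that every $Y_i$ precedes $Z$. Apart from $C$ and $X$, each $Y_i$ has the same parents in $H$ as in $G$.

Finally restrict to $C=1$ and $A=B=R=0$. There remain four points, on which only $Z$, $E$ and $X=(Z,E)$ vary. A distribution with this support factorises according to $G$ exactly when $Z\perp E$.

Suppose that $X$ precedes $Z$. Any variable after $X$ is determined by its predecessors, and so has factor 1. If $E$ precedes $X$ it must be a parent of $X$, since the two are dependent. In either case every distribution on the four points factorises according to $H$, contradicting Lemma 4.

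So $X$ follows $Z$, and hence follows $D$ and all the $Y_i$. This proves the first two claims.

In the serial network, suppose that $i\ge3$ and that $Y_{i-1}$ is the only parent of $Y_i$ in $H$. Then $Y_i\perp Y_{i-2}\mid Y_{i-1}$. Condition on $Y_{i-1}=0$. The probability that $Y_i=1$ given $Y_{i-2}$ is a positive constant times the conditional probability that $C=0$. The latter is 1 if $Y_{i-2}=1$ and less than 1 if $Y_{i-2}=0$, a contradiction. ∎

For either network, define $H^*$ by making $C$ the only parent of $X$, and replacing $C$ by $X$ in the parent sets of $E$, $Z$ and all the $Y_i$.

This DAG is an I-map. When $C=0$, equivalently $X=*$, its factorisation is that of $G$. Given $C=c\ne0$, the $Y_i$ are constant, and $X$ is independent of $(A,B,D,R)$ and determines $Z$ and $E$. For each such $c$, three parameters for $X$ replace one each for $Z$ and $E$. Thus

$$d(H^*)=d(G)+b.\tag{8}$$

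### Proof of Theorem 2, part 2

Use the parallel network with $b=1$, and give each of $D,X,Y_1,\dots,Y_m$ a total of $K$ values. Given $u$, let the values that occur be those of smallest marginal $u$-probability. Their total probability is at most $5/K$ for $X$, and at most $2/K$ for each of the others.

Let $H$ be equivalent to $G$. All instantiations of $\{C,R\}$ occur, as do all those of $\{A,B,C,E\}$. By Lemma 5, every row of the tables of $D,Y_1,\dots,Y_m$ in $H$ therefore occurs. Each cell for an unused value is a gap, so

$$\gamma(H)\ge\alpha(m+1)(1-2/K).$$

Add the arc $X\to D$ to $H^*$. It remains an I-map, and (8) still holds because $D$ is deterministic. The tables of $A,B,C,R$ have no gaps, and that of $X$ contributes at most $\alpha$ to $\gamma$. The other $m+3$ variables have $X$ as a parent, so each contributes at most $5\alpha/K$.

Since $d(H)=d(G)$ by Lemma 3,

$$\lambda(H)-\lambda(H^*)\ge\alpha\Bigl(m-\frac{7m+17}K\Bigr)-\frac12.$$

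If $2\alpha m>1$, this is positive for some $K$ that depends only on $\alpha$ and $m$. By Lemma 2, the score rejects the DAGs equivalent to $G$. ∎

## 6 Prospects for a score that is always consistent

Call a score *always consistent* if, for every zero pattern and almost all values of its non-zero entries, it selects the DAGs equivalent to $G$. One might hope to achieve this by letting the Dirichlet parameters shrink faster with the size of the table. That is impossible, even for small tables.

**Theorem 3** *Let $\alpha_{ijk}=a(q_i,r_i)$, where $a$ is any fixed positive function. There is a zero pattern, with at most three parents and six values per variable, for which the score (1) rejects the DAGs equivalent to $G$, for all values of the non-zero entries.*

*Proof.* Use the serial network with $b=5$. Let $D$ and the $Y_i$ be binary, and give $X$ one unused value, so that $C$ and $X$ both have six values. Put $a=a(12,2)$.

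In an equivalent DAG $H$, Lemma 5 shows that the table of each $Y_i$ with $i\ge3$ has twelve rows and five gaps. So

$$\lambda(H)\ge d(G)/2+5a(m-2).$$

In $H^*$, the table of each $Y_i$ with $i\ge2$ has twelve rows and four gaps. The gaps in the remaining tables have a total weight that does not depend on $m$. By (8),

$$\lambda(H^*)=d(G)/2+4am+O(1)\qquad\text{as }m\to\infty.$$

Take $m$ large and apply Lemma 2. ∎

This covers BDeu for every $\alpha$, the K2 score ($a=1$) and the Jeffreys score ($a=1/2$). For BDeu the unused value of $X$ can be dropped. The weights per table are then $5\alpha/24$ and $\alpha/5$, and the same proof applies.

Next consider penalties that are charged row by row:

$$\lambda(H)=\sum_i\sum_{j=1}^{q_i}g(s_{ij},r_i).\tag{9}$$

Here $g\ge0$, and $s_{ij}\in\{0,\dots,r_i\}$ is the number of occurring cells in row $j$. BIC is the case $g(s,r)=(r-1)/2$ for all $s$. Within this class, consistency singles out the quantity $s_i^{(+)}-q_i^{(+)}$ that appears in the bound of [4].

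**Theorem 4** *If a score with penalty (9) is always consistent, then $\lambda=c\,d$ for a constant $c\ge0$. Conversely, every score with penalty $c\,d$, where $c>0$, is always consistent.*

*Proof.* The converse follows from Lemmas 2 and 3.

For necessity, we first show that $g(0,r)=0$. Keep only $A,B,D,R$ from the networks above. Give $R$ a positive table with $r$ values, and give $D$ a total of $K$ values.

Apply the first two restrictions in the proof of Lemma 5, using two values of $R$. They show that in any equivalent DAG, $R$ has parents $D,B$ and no children. Its table costs $4g(r,r)+(2K-4)g(0,r)$. Replacing the parent $D$ by $A$ gives an I-map in which that table costs $6g(r,r)$ and the others are unchanged. If $g(0,r)>0$ and $K$ is large, no equivalent DAG minimises $\lambda$. Hence $g(0,r)=0$.

Now let $T\subseteq\{1,\dots,r\}\times\{1,\dots,r'\}$ be non-empty. Take a new network $G$ with arcs

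$$A\to C\leftarrow B,\qquad A\to X\leftarrow C,\qquad C\to Y\leftarrow X.$$

The variables $A,B$ are binary with positive tables, and $X,Y$ have $r,r'$ values. The variable $C$ has two special values, which are always possible, and $n$ ordinary values, which are possible exactly when $A=0$. For special values of $C$, the pair $(X,Y)$ has support $\{1,2\}^2$. For ordinary values it has support $T$.

Restricting $C$ to its special values leaves five free bits. Since $G$ is alone in its Markov equivalence class, Lemma 4 shows that no other DAG is equivalent to it.

Let $H$ be the I-map obtained by adding $A\to Y$ and reversing $X\to Y$. Let $T_1,T_2$ be the projections of $T$, and let $\deg$ count the pairs of $T$ with a given coordinate. Each ordinary value of $C$ contributes the same amount to $\lambda(G)-\lambda(H)$, namely

$$\Bigl[g(|T_1|,r)+\sum_{x\in T_1}g(\deg x,r')\Bigr]-\Bigl[g(|T_2|,r')+\sum_{y\in T_2}g(\deg y,r)\Bigr].$$

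The contribution of the special values does not depend on $n$. Consistency for every $n$ forces the displayed difference to be at most 0. Exchanging the two coordinates of $T$ shows that it equals 0.

Three choices of $T$ finish the proof.

- $T=\{1\}\times\{1,2\}$ gives $g(1,r)=0$.
- $T=\{(1,1),(2,2)\}$ then gives $g(2,r)=g(2,r')$. Call this value $c$.
- $T=\{1,\dots,s\}\times\{1,2\}$ gives $g(s,r)+sc=c+2g(s,r)$, so $g(s,r)=c(s-1)$. ∎

In particular, BIC is not always consistent.

The required penalty can be obtained from a Bayesian score without losing likelihood equivalence. Silander, Kontkanen and Myllymäki [13] proposed integrating $\alpha$ out, because the optimal network is sensitive to it. Under determinism, the success of this proposal depends on the lower end of the prior. Write $z_\alpha$ for the BDeu score.

**Theorem 5** *Let $\pi$ be a probability distribution on $(0,\infty)$ with bounded support, and let $\alpha_0\ge0$ be the infimum of its support. The score $\log\int e^{z_\alpha(H)}\,\pi(d\alpha)$ is always consistent if and only if $\alpha_0=0$. BDeu is also always consistent if $\alpha=\alpha_N$ tends to zero with $\log(1/\alpha_N)=o(\log N)$.*

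*Proof.* Write $\gamma(H)=\alpha\varphi(H)$, where $\varphi(H)\ge0$ does not depend on $\alpha$. By the uniform version of (3), the integrated score is

$$L(H)-\frac{d(H)}2\log N+\log\int\alpha^{d(H)}N^{-\alpha\varphi(H)}\,\pi(d\alpha)+O(1).$$

The integral is at most a constant times $N^{-\alpha_0\varphi(H)}$. For each $\varepsilon>0$ it is at least a positive constant times $N^{-(\alpha_0+\varepsilon)\varphi(H)}$. So the score has penalty $d/2+\alpha_0\varphi$.

If $\alpha_0=0$, Theorem 4 gives consistency. If $\alpha_0>0$, the penalty is that of BDeu with equivalent sample size $\alpha_0$, and the proof of Theorem 3 gives a counterexample.

For the last claim, the uniform version of (3) shows that $z_{\alpha_N}$ has penalty $d/2$. ∎

The choice $\alpha_N=1/\log N$ keeps the score decomposable, so existing BDeu bounds and exact solvers apply to it unchanged.

The consistency results here are asymptotic, with the network held fixed. The constant term in (3) can be large, and we have not bounded the sample size at which the limiting behaviour sets in. The exact form of the threshold in Theorem 2 when the number of values per variable is bounded also remains open.
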